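# Fidelity susceptibility distributions do not determine level statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distribution of the fidelity susceptibility is known exactly for the Gaussian orthogonal and unitary ensembles, and has been proposed as a test of random matrix behavior. We ask what this test can establish when the perturbations are independent Gaussian matrices. For both classes and every sufficiently large size, we construct invariant ensembles in which the energy and fidelity susceptibility of each level have exactly the same joint distribution as in the Gaussian ensemble. Yet the mean gap ratio and the mean square spacing are shifted by prescribed small amounts that do not depend on the size. This remains possible when the curvature of the level, its quantum geometric tensor for a fixed number of parameters, and a fixed number of higher susceptibilities are included. With one parameter, the number of susceptibilities needed to identify the Gaussian ensemble grows linearly with the size. In contrast, for translation invariant determinantal spectra with a Hermitian kernel and a perturbation of the unitary class, we prove a sharp lower bound on the tail of the distribution in terms of its mean. Only the sine process attains it.

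---

Ergodicity of a quantum system is usually judged by comparing its spectrum with the Gaussian orthogonal or unitary ensemble (GOE, GUE) [1]. The standard quantities are the level spacing distribution and the gap ratio [2]. Level dynamics provides another family of measures, which describe how a level responds to a change of the Hamiltonian. The best known is the distribution of level curvatures [3–5].

Sierant, Maksymov, Kuś and Zakrzewski [6] added the fidelity susceptibility $\chi$ to this family. They found its distribution at the center of the spectrum for every matrix size $N$. For $x=\chi/N$ and $N\to\infty$ it becomes

$$
P^O(x)=\frac{1+x}{6x^3}\,e^{-1/2x},\qquad
P^U(x)=\frac{1}{3\sqrt\pi\,x^{5/2}}\Big(\frac34+\frac1x+\frac1{x^2}\Big)e^{-1/x},
\tag{1}
$$

the first law having appeared earlier in another problem [7]. They suggested using these distributions to assess how closely a system follows random matrix theory. The analysis has since been extended to the quantum geometric tensor [8–10] and to the spectral edge [11,12], and $\chi$ is now a common probe of ergodicity [13–15].

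These works go from the ensemble to the distribution. A test needs the opposite implication, and we know of no result on it beyond the link between the tail of the distribution and level repulsion [3,13]. The closest construction is that of Lagarias and Rodgers [16], found independently by Tao. It gives a point process on a lattice that agrees with GUE statistics on band-limited test functions. Such a spectrum has a minimal spacing, so it cannot reproduce the algebraic tails of (1). In this letter we show that the opposite implication fails, even for much richer data than (1). We also identify a class of spectra for which it holds.

Let $H=H_0+\sum_{\alpha=1}^k\lambda_\alpha H_\alpha$. The perturbations $H_\alpha$ are independent of each other and of $H_0$, and have the GOE ($\beta=1$) or GUE ($\beta=2$) density proportional to $\exp(-\beta\,\mathrm{Tr}H_\alpha^2/4N)$. We call an ensemble of $H_0$ *invariant* if it has a density invariant under orthogonal, respectively unitary, conjugation. Write $E_1<\dots<E_N$ for the levels of $H_0$, and $v_{nm}=(H_{\alpha,nm})_{\alpha=1}^k$ for the matrix elements in its eigenbasis. We consider the $k\times k$ matrices

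$$
\chi_n^{(j)}=\sum_{m\ne n}\frac{v_{nm}v_{nm}^\dagger}{(E_m-E_n)^j},\qquad j=1,\dots,p.
\tag{2}
$$

For $k=1$, the curvature is $-2\chi_n^{(1)}$ and the fidelity susceptibility is $\chi_n^{(2)}$. Larger $j$ give the higher adiabatic susceptibilities [17]. For $k>1$, $\chi_n^{(2)}$ is the quantum geometric tensor.

We say that two ensembles have *the same response of order $(k,p)$* if, for each $n$ separately, they give the same joint distribution of $(E_n,\chi_n^{(1)},\dots,\chi_n^{(p)})$. If $p\ge2$ and one of them is the Gaussian ensemble, then the finite-$N$ distributions of [6] hold exactly for the other as well.

As spectral measures we take

$$
\bar r=\frac1{N-2}\sum_{n=2}^{N-1}\langle r_n\rangle,\qquad
\bar h=\frac1{N-1}\sum_{n=1}^{N-1}\langle h(s_n)\rangle .
\tag{3}
$$

Here $r_n$ is the smaller of the two gaps adjacent to $E_n$ divided by the larger. The spacing $s_n=F(E_{n+1})-F(E_n)$ is unfolded with the semicircle, $F'(E)=\sqrt{(4N^2-E^2)_+}/2\pi N$. The function $h\in C^2[0,\infty)$ is fixed and satisfies $h''>0$; examples are $s^2$ and $e^{-s}$. A subscript $G$ marks the Gaussian values at the same $N$.

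**Theorem 1.** *Fix $\beta\in\{1,2\}$, $k$, $p$ and $h$. There are $\delta>0$ and $N_0$ with the following property. For all $N\ge N_0$ and all $\delta_r,\delta_h\in[-\delta,\delta]$, some invariant ensemble has the same response of order $(k,p)$ as the Gaussian ensemble, and*

$$
\bar r=\bar r_G+\delta_r,\qquad \bar h=\bar h_G+\delta_h .
\tag{4}
$$

*For $\delta_h=0$ one can also keep the joint distribution of every pair $(E_n,E_m)$ unchanged.*

Since $\delta$ does not depend on $N$, the deviation from Wigner–Dyson statistics survives as $N\to\infty$.

The proofs are in the Supplementary material; the mechanism is as follows. After the Gaussian average, the characteristic function of (2) is a product over levels. We find differential operators $L$, acting on a fixed number of consecutive levels $x_i$, that annihilate all such products. Adding a term $L^*u$ to the joint density of levels, with $L^*$ the formal adjoint, then leaves the response unchanged. For the fidelity susceptibility alone, an explicit example on 15 levels is

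$$
L=\sum_{i<j<l}\frac{\Delta(x_i,x_j,x_l)^4\,\big[(2x_i-x_j-x_l)(2x_j-x_i-x_l)(2x_l-x_i-x_j)\big]^2}{\Omega'(x_i)\,\Omega'(x_j)\,\Omega'(x_l)}\;\partial_i\partial_j\partial_l ,
\tag{5}
$$

where $\Delta$ is the Vandermonde determinant and $\Omega(w)=\prod_i(w-x_i)$. For general $(k,p)$ we obtain the operators by elimination theory. A single such modification changes (3) by only $O(1/N)$. We therefore decouple a positive fraction of blocks of levels exactly, in spite of the logarithmic interaction, and modify all of them at once.

The test becomes conclusive if its order is allowed to grow with $N$, and the growth must be linear.

**Theorem 2.** *Let $\beta\in\{1,2\}$. If $kp\le(N-5)/4$, some invariant ensemble other than the Gaussian one has the same response of order $(k,p)$ as the Gaussian ensemble. If $p\ge2N-2$, the response determines the invariant ensemble.*

The test also becomes conclusive if the spectrum is known to be of free-fermion type. Consider a determinantal process on the line with kernel

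$$
K(x-x')=\int\hat K(\omega)\,e^{i\omega(x-x')}\frac{d\omega}{2\pi},\qquad 0\le\hat K\le1,\qquad 0<\rho=K(0)<\infty .
\tag{6}
$$

When $\hat K$ is the indicator of an interval, this is the sine process, the bulk limit of the GUE. The class also contains the GUE with randomly missing levels, and the critical ensemble of [18], for which $\hat K$ is a Fermi function. Condition on a level at the origin and call the other levels $x_m$. A GUE perturbation gives, up to scale, $\chi=\sum_m w_m/x_m^2$, with independent exponential variables $w_m$ of mean one.

**Theorem 3.** *For every process (6),*

$$
T:=\liminf_{X\to\infty}X^{3/2}\,\mathrm{Prob}(\chi>X)\ \ge\ \sqrt{\frac{3}{32\pi}}\;\langle\chi\rangle^{3/2}.
\tag{7}
$$

*Both sides are finite and equal if and only if the process is a sine process.*

The law $P^U$ has mean $2/3$ and $T=1/(6\sqrt\pi)$, so it saturates (7). The inequality is unchanged by a rescaling of $\chi$. Hence, within the class (6), agreement with $P^U$ up to an arbitrary scale implies GUE level statistics.

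In summary, no fixed number of the single-level susceptibilities (2) determines the gap ratio or the spacing distribution of a large matrix, even when their joint distribution is known exactly at every energy. Our examples are invariant ensembles rather than local Hamiltonians, and the constant $\delta$ is small and not explicit. The largest shift of $\bar r$ compatible with (1) remains to be found.

## Supplementary material

### Reduction to products over levels

Put $d=kp$. We begin with the Gaussian average used in [5,6,9]. Given $H_0$ and $n$, the vectors $v_{nm}$, $m\ne n$, are independent real or complex Gaussians with covariance $N\mathbb 1$. Hence, for real $\tau$ and real symmetric or Hermitian $k\times k$ matrices $A_j$,

$$
\Big\langle e^{i\tau E_n+i\sum_j\mathrm{Tr}A_j\chi_n^{(j)}}\Big\rangle_{H_1,\dots,H_k}=e^{i\tau E_n}\prod_{m\ne n}\phi(E_m-E_n),
\tag{S.1}
$$

where $\phi(t)=\det\big(1-\frac{2iN}{\beta}\sum_jA_jt^{-j}\big)^{-\beta/2}$, with the principal branch taken for each eigenvalue. For real $t\ne0$ the function $\phi$ is smooth and nonzero, and

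$$
\frac{\phi'(t)}{\phi(t)}=\frac\beta2\Big(\frac dt-\frac{q_0'(t)}{q_0(t)}\Big),
\tag{S.2}
$$

where $q_0$ is a monic polynomial of degree $d$ with no nonzero real root. Two ensembles have the same response if they give the same averages to all functions (S.1).

Freeze all but $\nu$ consecutive levels $x_1,\dots,x_\nu$, which we call nodes. Depending on whether $E_n$ is frozen, (S.1) takes one of the forms

$$
g=\mathrm{const}\cdot\prod_j\phi(x_j-y),\qquad g=\theta(x_i)\prod_{j\ne i}\phi(x_j-x_i),
\tag{S.3}
$$

with $y$ real and not a node, and $\theta$ smooth.

Let $L=\sum_Ic_I(x)\prod_{i\in I}\partial_i$, the sum running over nonempty subsets of the nodes. We call $L$ *null* if it annihilates (S.3) for every $\phi$ satisfying an equation (S.2). The use of such operators is modeled on John's equation for the X-ray transform [19]. The class (S.3) is preserved by shifts and rescalings of the energy.

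The *symbol* of $L$ is $P=\sum_Ic_I\prod_{i\in I}\psi_i$. For $y\in\mathbb C$ and a monic polynomial $q$ of degree $d$, set

$$
\psi(x)=\frac\beta2\Big(\frac d{x-y}-\frac{q'(x)}{q(x)}\Big)=\sum_{a=0}^d\frac{\mu_a}{w_a-x}.
\tag{S.4}
$$

Here $w_0=y$ and $\mu_0=-\beta d/2$, while $w_1,\dots,w_d$ are the roots of $q$ and $\mu_1=\dots=\mu_d=\beta/2$. Below, $P$ and its derivatives are evaluated at $\psi_j=\psi(x_j)$.

**Lemma 1.** *Suppose that, for all distinct nodes and every $q$ that does not vanish at a node,*

*(a) $P=0$ whenever $y$ is not a node;*

*(b) $\partial P/\partial\psi_i=O((y-x_i)^2)$ as $y\to x_i$, for each $i$.*

*Then $L$ is null.*

*Proof.* For the first form in (S.3), take $q(x)=q_0(x-y)$. Then $Lg=Pg=0$.

For the second, write $P=P_0+\psi_iP_1$, where $P_0$ and $P_1$ do not contain $\psi_i$. Both are analytic in $(y,q)$ as long as $(x-y)q(x)$ is nonzero at the nodes other than $x_i$. By (b), $P_1$ and its first derivatives in $(y,q)$ vanish on the hyperplane $y=x_i$. By (a), $P_0=-\psi(x_i)P_1$ vanishes there too, since $\psi(x_i)$ has only a simple pole. By continuity, these statements remain true when $q(x_i)=0$.

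Now take $q(x)=q_0(x-y)$ and $G=\prod_{j\ne i}\phi(x_j-y)$. The chain rule gives

$$
Lg=\Big[\theta P_0G+\theta'P_1G+\theta\,\frac{d}{dy}(P_1G)\Big]_{y=x_i}=0.\qquad\square
$$

### Proof of Theorem 2 and formula (5)

Choose $\nu_0$ *main* nodes $x_1<\dots<x_{\nu_0}$ and let $\Omega(w)=\prod_{i\le\nu_0}(w-x_i)$. Let $S$ be a polynomial in $m$ variables that is divisible by $\Delta^4$ and has degree less than $\nu_0$ in each variable. Define

$$
P_S=\sum_{i_1,\dots,i_m\le\nu_0}S(x_{i_1},\dots,x_{i_m})\prod_{l=1}^m\frac{\psi_{i_l}}{\Omega'(x_{i_l})}.
\tag{S.5}
$$

Terms with a repeated index vanish, so $P_S$ is a symbol. For a polynomial $R$ of degree less than $\nu_0$, Lagrange interpolation gives $\sum_iR(x_i)/[\Omega'(x_i)(w-x_i)]=R(w)/\Omega(w)$. Applying this in each variable and using (S.4), we get

$$
P_S=\sum_{a_1,\dots,a_m=0}^dS(w_{a_1},\dots,w_{a_m})\prod_{l=1}^m\frac{\mu_{a_l}}{\Omega(w_{a_l})}.
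\tag{S.6}
$$

In the same way, $\Omega'(x_i)\,\partial P_S/\partial\psi_i$ is a sum of $m$ expressions of type (S.6). In each, one argument of $S$ is fixed at $x_i$ and the other $m-1$ are summed over the $w_a$. A term in which $w_0=y$ occurs twice is zero. A term in which it occurs once is $O((y-x_i)^3)$, because $\Delta^4$ has a fourth order zero and $1/\Omega(y)$ a simple pole. So for a main node, *condition (b) needs to be checked only for the terms without $w_0$.*

Suppose that $N\ge4d+5$. Take $\nu=\nu_0=N$, $m=d+2$ and $S=\Delta^4$, which has degree $4d+4$ in each variable. Every term of (S.6) has a repeated argument. So does every term of the derivative without $w_0$. By Lemma 1, the operator $L$ with symbol $P_S$ is null.

Let $u\ge0$ be a nonzero smooth function with compact support in $\{E_1<\dots<E_N\}$. For small $\varepsilon>0$, adding $\varepsilon L^*u$ to the Gaussian density of levels gives a probability density with the same averages of (S.1). It is a different density, because $L(E_1\cdots E_m)=c_{\{1,\dots,m\}}$ has a constant nonzero sign. Together with independent Haar distributed eigenvectors, it defines the required ensemble.

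Now suppose that $p\ge2N-2$. The $(1,1)$ entries of $\chi_n^{(1)},\dots,\chi_n^{(2N-2)}$ are the moments of orders $0,\dots,2N-3$ of a signed measure. Almost surely its atoms are exactly the $N-1$ points $1/(E_m-E_n)$. The difference of two such measures has at most $2N-2$ atoms. If their moments agree, it vanishes, by invertibility of the Vandermonde matrix. Thus the spectrum is a function of $(E_n,\chi_n^{(1)},\dots,\chi_n^{(p)})$. This proves Theorem 2.

For the fidelity susceptibility alone, the points $w_a$ are $y$ and $y\pm z$ with $z$ fixed. The numerator of (5) has degree 14 in each variable. It vanishes at $(y,y+z,y-z)$ and is $O((y-x_i)^2)$ at $(x_i,y+z,y-z)$. The computation in Lemma 1 then shows that (5) annihilates the corresponding functions (S.3). This example is not used below.

### Operators of lowest order two and three

To change spacings and gap ratios, we need null operators containing terms of order two and three. We first build a polynomial in values of $\psi$ that vanishes whenever two given points are among the $w_a$. It is a determinant of Macaulay type [20], with a separate node in each row that involves $\psi$.

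**Lemma 2.** *There are an integer $D$ and a real polynomial $M(z,z';t,\eta)$, with $t=(t_1,\dots,t_D)$ and $\eta=(\eta_1,\dots,\eta_D)$, such that:*

*(i) $M$ has degree at most one in each $\eta_j$;*

*(ii) $M(z,z';t,0)$ is not identically zero;*

*(iii) $M(z,z';t,\psi(t_1),\dots,\psi(t_D))=0$ whenever $z$ and $z'$ are roots of $(x-y)q(x)$ and no $t_j$ is.*

*Proof.* Let $e$ and $q$ be arbitrary nonzero complex polynomials of degrees at most $1$ and $d$. Put

$$
Q=eq,\qquad R=\frac\beta2\,(d\,e'q-e\,q').
$$

For $e=x-y$ we have $\psi=R/Q$. At fixed $x$, both $Q(x)$ and $R(x)$ are bilinear forms in $(e,q)$.

If $R\equiv0$, then $q/e^d$ is constant, so $Q$ is a multiple of $e^{d+1}$ and has at most one root. Therefore the forms $Q(0)$, $Q(1)$ and $R(t)$, $t\in\mathbb R$, have no common zero on $\mathbb P^1\times\mathbb P^d$. By the Nullstellensatz there is an $s$ such that their products with monomials of bidegree $(s-1,s-1)$ span all forms of bidegree $(s,s)$.

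Choose a basis among these products, and let $D$ be the number of its members built from a form $R(t)$. In the $j$th such member, replace that form by $R(t_j)-\eta_jQ(t_j)$. In the other members, replace $Q(0)$ by $Q(z)$ and $Q(1)$ by $Q(z')$. Let $M$ be the determinant of the coefficients of the resulting forms.

Each $\eta_j$ occurs linearly in one row, which gives (i). The original basis is a special case with $\eta=0$, which gives (ii). In (iii) all the forms vanish at the point $(x-y,q)$, so they cannot be a basis. $\square$

Take $\nu_0>8+2\deg M$ main nodes and two groups $t,t'$ of $D$ auxiliary nodes, so that $\nu=\nu_0+2D$. Write $\eta,\eta'$ for the symbol variables of the auxiliary nodes. For $m=2,3$, let $L_m$ be the operator with symbol (S.5), where

$$
S(z_1,\dots,z_m)=\Delta(z_1,\dots,z_m)^4\,M(z_1,z_2;t,\eta)\,M(z_1,z_2;t',\eta').
\tag{S.7}
$$

By (i), this symbol has degree at most one in every variable.

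*Both $L_m$ are null.* Condition (a) follows from (S.6) and (iii). Differentiation with respect to an auxiliary variable leaves one factor $M$ intact, so that derivative vanishes identically. For a main node $x_i$, consider a term without $w_0$. Its denominators are regular at $y=x_i$. At that point $x_i$ is a root of $(x-y)q(x)$, so each of the two factors $M$ vanishes. This gives (b).

Every term of $L_m$ differentiates in at least $m$ distinct variables. The terms of order exactly $m$ involve main nodes only and come from setting $\eta=\eta'=0$ in (S.7).

We now fix the signs of these terms. Choose distinct nodes in $(0,1)$ as follows:

- The gaps between main nodes are alternately longer and shorter than their neighbors.
- The auxiliary nodes lie to the right of all main nodes.
- $M(x_i,x_j;t,0)\ne0$ for all main $i\ne j$. By (ii), this holds for a generic choice.
- $t'$ is so close to $t$ that all products $M(x_i,x_j;t,0)M(x_i,x_j;t',0)$, $i\neq j$, are positive.

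These properties persist on a small closed box $B$ around the chosen point, whose sides are disjoint subintervals of a compact interval $J\subset(0,1)$. On $B$, each coefficient $c_I$ with $I$ a set of $m$ main nodes has the sign of $\prod_{i\in I}\Omega'(x_i)$. The sign of $\Omega'(x_i)$ alternates with $i$.

For $L_2$ this means that $c_{\{i,i+1\}}<0$. If the actual levels are $b+\ell x_i$, then

$$
L_2\sum_ih(s_i)=\ell^2\sum_{i<\nu_0}|c_{\{i,i+1\}}|\,h''(s_i)\,F'(b+\ell x_i)\,F'(b+\ell x_{i+1})\ \ge0 .
\tag{S.8}
$$

For $L_3$, the sign of $c_{\{i-1,i,i+1\}}$ alternates. The derivative $\partial_{i-1}\partial_i\partial_{i+1}r_i$ equals $-2/(x_i-x_{i-1})^3$ if the left gap is the longer one, and $2/(x_{i+1}-x_i)^3$ otherwise. Its sign alternates too. Hence

$$
L_3\sum_ir_i\ \text{ has a constant nonzero sign on }B.
\tag{S.9}
$$

### Decoupling of blocks of levels

In this subsection $H_0$ is Gaussian, so the density of levels is proportional to $|\Delta(E)|^\beta\exp(-\beta\sum_nE_n^2/4N)$. Constants may depend on $\beta$ and $B$, but not on $N$.

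Call every $(\nu+1)$th level a *separator*, $b_c=E_{1+c(\nu+1)}$. Block $c$ consists of the $\nu$ levels between $b_c$ and $b_{c+1}$. Write them as $b_c+\ell_c\xi_i^c$, where $\ell_c=b_{c+1}-b_c$, and put $J_c=b_c+\ell_cJ$.

Condition on the set $\mathcal C$ of blocks with $\xi^c\in B$ and on all levels outside these blocks. The conditional density on $B^{\mathcal C}$ is proportional to

$$
\exp\Big(\sum_cU_c(\xi^c)+\sum_{c<c'}V_{cc'}(\xi^c,\xi^{c'})\Big).
\tag{S.10}
$$

By moving one-block terms into the $U_c$, we arrange that $V_{cc'}=0$ when either argument is the center of $B$. Since $\partial_x\partial_{x'}\log|x-x'|=(x-x')^{-2}$ and the sides of $B$ are disjoint,

$$
|V_{cc'}|\le v_{cc'}:=\beta\int_{J_c}\!\int_{J_{c'}}\frac{dx\,dx'}{(x-x')^2},\qquad
\sum_{c'\ne c}v_{cc'}\le v:=\beta\int_J\frac{d\xi}{\xi(1-\xi)} .
\tag{S.11}
$$

The second bound follows by extending the $x'$ integration to the complement of $[b_c,b_{c+1}]$.

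We introduce auxiliary variables in the manner of Edwards and Sokal [21]. Given the spectrum, mark each $c\in\mathcal C$ with probability $e^{\min_BU_c-U_c}$, and each pair in $\mathcal C$ with probability $e^{-v_{cc'}-V_{cc'}}$, all independently. Call $c$ *free* if it is marked and so is every pair containing it.

In the joint density of levels and marks, each marked factor of (S.10) is replaced by a constant. Therefore, *given $\mathcal C$, the marks and all levels outside the free blocks, the vectors $\xi^c$ of the free blocks are independent and uniform on $B$.*

**Lemma 3.** *There are $\Lambda,c_0>0$ such that, for large $N$, the expected number of free blocks with $[b_c,b_{c+1}]\subset[-N,N]$ and $\Lambda^{-1/2}\le\ell_c\le\Lambda$ is at least $c_0N$.*

*Proof.* Let $\mathcal N(I)$ be the number of levels in an interval $I$. In our normalization, Theorem 2 of [22] states that $\langle\mathcal N(I)(\mathcal N(I)-1)\rangle\le C|I|^2$ for the GOE and GUE, uniformly in $I$ and $N$.

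It follows that the expected number of pairs $n\ne n'$ with $|E_n|\le N$ and $|E_{n'}-E_n|\le s$ is at most $C'Ns$. For $s\le N$ this is seen by covering $[-N,N]$ with intervals of length $s$, and for $s>N$ it is trivial. With $\Gamma_n=\sum_{n'\ne n}(E_{n'}-E_n)^{-2}$ we obtain

$$
\big\langle\#\{n:|E_n|\le N,\ \Gamma_n>\Lambda\}\big\rangle
\le\Big\langle\sum_{|E_n|\le N}\sum_{n'\ne n}\min\Big(1,\frac1{\Lambda(E_{n'}-E_n)^2}\Big)\Big\rangle
\le\frac{2C'N}{\sqrt\Lambda}.
$$

Call a block *regular* if $[b_c,b_{c+1}]\subset[-N,N]$, $\ell_c\le\Lambda$, and $\Gamma_n\le\Lambda$ at both its separators. Put $N'=N/(\nu+1)$, an upper bound for the number of blocks. By the semicircle law, the expected fraction of levels in $[-N,N]$ exceeds $0.6$ for large $N$. So on average at least $N'/2$ blocks lie there, and at most $2N/\Lambda$ of them are longer than $\Lambda$. Fix $\Lambda$ so large that the expected number of regular blocks is at least $N'/3$.

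Let $\mathcal E_c$ be the event that $[b_c,b_{c+1}]\subset[-N,N]$, that $\Lambda^{-1/2}\le\ell_c\le\Lambda$, and that

$$
\sum_{E_n\notin[b_c,b_{c+1}]}\mathrm{dist}\big(E_n,[b_c,b_{c+1}]\big)^{-2}\le2\Lambda .
$$

This event depends only on the levels outside block $c$. A regular block satisfies $\mathcal E_c$. It also has $\xi^c\in[\kappa,1-\kappa]^\nu$ with $\kappa=\Lambda^{-3/2}$, since the gaps next to its separators are at least $\Lambda^{-1/2}$.

Given the outside levels, the density of $\xi^c$ is proportional to

$$
|\Delta(\xi)|^\beta\prod_i[\xi_i(1-\xi_i)]^\beta\,e^{\gamma_c\xi_i+W_c(\xi_i)},\qquad W_c(0)=W_c'(0)=0,
\tag{S.12}
$$

where $\gamma_c$ and $W_c$ are determined by those levels. On $\mathcal E_c$ we have $|W_c''|\le\beta\Lambda^2(2\Lambda+1)$, so $W_c$ is uniformly bounded on $[0,1]$.

As $|\gamma_c|\to\infty$, the probability of $[\kappa,1-\kappa]^\nu$ under (S.12) tends to zero, uniformly on $\mathcal E_c$. To see this, compare it with the probability that all $\xi_i$ lie within $\kappa/2$ of the favored endpoint. Choose $\gamma_0$ so that it is at most $1/6$ for $|\gamma_c|>\gamma_0$. Then

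$$
\sum_c\mathrm{Prob}(\mathcal E_c,\ |\gamma_c|\le\gamma_0)\ \ge\ N'/3-N'/6=N'/6 .
$$

On the event $\{\mathcal E_c,\ |\gamma_c|\le\gamma_0\}$, the normalized density (S.12) is bounded above and below on $B$ by positive constants. So $\xi^c\in B$ with conditional probability bounded below. In that case the logarithm of (S.12) equals $U_c+\sum_{c'}V_{cc'}$ up to a constant, and (S.11) shows that the oscillation of $U_c$ on $B$ is bounded. The block is then free with probability at least $\exp(-\mathrm{osc}_BU_c-2v)$. $\square$

### Proof of Theorem 1

Fix a nonzero smooth function $u\ge0$ supported in the interior of $B$, so small that $f_m=L_m^*u$ satisfies $|f_m|\le1/2$ for $m=2,3$. The function $f_m$ has two properties:

1. It integrates to zero against the functions (S.3), because $L_m$ is null.
2. It integrates to zero against every bounded function of fewer than $m$ coordinates, because each of its terms is a derivative in at least $m$ distinct variables.

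Draw a Gaussian spectrum together with its marks. Resample each free block independently from the density $(1\pm f_m)/|B|$, and add independent Haar distributed eigenvectors. This defines four invariant ensembles $\mathcal P_m^\pm$. By the conditional uniformity of the free blocks, every bounded function $g$ of the spectrum satisfies

$$
\langle g\rangle_{\mathcal P_m^\pm}=\Big\langle g\prod_{c\ \mathrm{free}}\big(1\pm f_m(\xi^c)\big)\Big\rangle_G .
\tag{S.13}
$$

Expand the product and integrate over the free blocks first. If $g$ is one of the functions (S.1), property 1 removes every term containing a factor $f_m$. Hence all four ensembles have the same response as the Gaussian one.

If $g$ depends on at most $m$ levels, property 2 removes every such term unless a single free block contains $m$ of these levels. In particular, $\mathcal P_3^\pm$ preserve the distribution of every pair of levels, and with it $\bar h$. For the gap ratio, which is scale invariant, they give

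$$
\bar r-\bar r_G=\pm\frac{\langle\#\,\text{free blocks}\rangle}{(N-2)\,|B|}\int_Bu\,L_3\sum_ir_i .
$$

By (S.9) and Lemma 3, the modulus of this shift is bounded below independently of $N$.

For $\mathcal P_2^\pm$ we get in the same way

$$
\bar h-\bar h_G=\pm\frac1{(N-1)\,|B|}\Big\langle\sum_{c\ \mathrm{free}}\int_Bu\,L_2\sum_ih(s_i)\Big\rangle .
$$

By (S.8), every term of the sum over $c$ is nonnegative. For the blocks counted in Lemma 3 we have $\ell_c^2\ge1/\Lambda$, $F'\ge\sqrt3/2\pi$ and $s_i\le\Lambda/\pi$. Their terms are therefore bounded below, and so is the modulus of the shift.

Let $\delta_0\le1$ be a common lower bound for the two shifts, and put $\delta=\delta_0^2/3$. Mixtures of ensembles with the same response again have that response. Given $|\delta_r|,|\delta_h|\le\delta$, assign to one of $\mathcal P_2^\pm$ the weight that produces the shift $\delta_h$. This weight is at most $\delta/\delta_0$, and it changes $\bar r$ by at most $\delta/\delta_0$ because $0\le r_n\le1$. A weight of at most $(\delta+\delta/\delta_0)/\delta_0$ on one of $\mathcal P_3^\pm$ then brings the shift of $\bar r$ to $\delta_r$ without affecting $\bar h$.

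The two weights sum to at most one, and we give the remainder to the Gaussian ensemble. For $\delta_h=0$ the ensembles $\mathcal P_2^\pm$ are not used, so the distributions of all pairs of levels are preserved. $\square$

### The lower bound for determinantal spectra

Conditioned on a level at the origin, the other levels of the process (6) form a determinantal process with the Hermitian kernel $K_0(x,x')=K(x-x')-K(x)K(-x')/\rho$ [23]. Let $\omega,\omega'$ be independent with density $\hat K/2\pi\rho$, and let $\sigma^2\le\infty$ be their variance. The conditioned levels have density

$$
\rho_0(x)=K_0(x,x)=\rho\,\big\langle1-\cos[(\omega-\omega')x]\big\rangle ,
$$

so that

$$
\langle\chi\rangle=\int\frac{\rho_0(x)}{x^2}\,dx=\pi\rho\,\langle|\omega-\omega'|\rangle .
\tag{S.14}
$$

If $\chi\le X$, then $w_m\le Xx_m^2$ for every $m$. With $g(x)=e^{-Xx^2}$ this gives

$$
\mathrm{Prob}(\chi\le X)\le\Big\langle\prod_m\big(1-g(x_m)\big)\Big\rangle=\det\big(1-\sqrt g\,K_0\sqrt g\big)\le e^{-\int\rho_0g},
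$$

because $\sqrt g\,K_0\sqrt g$ is a trace class operator with spectrum in $[0,1]$. The exponent is

$$
\int\rho_0g=\rho\sqrt{\pi/X}\,\big\langle1-e^{-(\omega-\omega')^2/4X}\big\rangle .
$$

It tends to zero as $X\to\infty$. Multiplying by $X^{3/2}$ and using monotone convergence, we find

$$
T\ge\frac{\sqrt\pi}{2}\,\rho\,\sigma^2 .
\tag{S.15}
$$

If $\sigma=\infty$, then $T=\infty$ and (7) holds. Otherwise we use two classical inequalities.

First, let $\Phi$ be the distribution function of $\omega$. Then $\langle|\omega-\omega'|\rangle=4\,\mathrm{Cov}(\omega,\Phi(\omega))\le2\sigma/\sqrt3$, by the Cauchy–Schwarz inequality [24].

Second, the density of $\omega$ is at most $1/2\pi\rho$. Among such densities, the variance is minimized exactly by the uniform densities on intervals of length $2\pi\rho$. Thus $\sigma\ge\pi\rho/\sqrt3$, with equality only when $\hat K$ is the indicator of an interval.

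Combining these with (S.14) and (S.15),

$$
\frac{T^2}{\langle\chi\rangle^3}\ \ge\ \frac{3\sqrt3}{32\pi^2}\,\frac\sigma\rho\ \ge\ \frac3{32\pi}.
$$

This proves (7), and shows that finite equality forces a sine process.

Conversely, the GUE conditioned on a level at $E=0$ converges locally to the conditioned sine process with $\rho=1/\pi$ [1]. Its level density is bounded uniformly in $N$, so levels beyond a distance $R$ contribute $O(1/R)$ to the mean of $\chi/N$. The distribution of $\chi$ for this sine process is therefore the limit $P^U$ found in [6]. From (1), its mean is $2/3$ and $T=1/(6\sqrt\pi)$, which gives equality in (7). Other densities follow by rescaling. This proves Theorem 3. $\square$
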